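# Sharp lower bounds on the integral of the central path curvature and their relationship with the symmetry of the feasible region

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper has two purposes: i) to determine how small the integral of the central path curvature can be on a polytope of prescribed symmetry, and ii) to derive iteration lower bounds that hold for every objective function. Consider a strictly feasible linear program with a bounded feasible region and a nonconstant objective, and let $k$ variables vanish on its optimal face. If the region is centrally symmetric and is described by opposite pairs of inequalities, then the integral over the whole path is at least $C_*k^{1/4}$, where $C_*=2^{-5/4}\pi^{-1/2}\Gamma(1/4)^2=3.118\ldots$. We find all cases of equality, which include the cube. In general, if the largest ratio of a variable to its value at the analytic center is $\sigma$, then the integral is $\Omega((k/\sigma)^{1/4}\log\sigma)$. Products of simplices attain this order, and the best constant tends to 1 as $\sigma\to\infty$. The same quantity, divided by $\sqrt\beta$, bounds from below the number of steps of any method that starts at the analytic center and approaches the optimal face along line segments in the 2-norm neighborhood of opening $\beta\le1/2$.

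## 1 Introduction

We study the least possible value of the curvature integral of the central path in linear programming (LP), and its consequences for path-following algorithms. The setting is the dual pair

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{1}$$

with $A\in\mathbb R^{m\times n}$. Its central path $w(\nu)=(x(\nu),y(\nu),s(\nu))$, $\nu>0$, consists of the strictly feasible points with $x_js_j=\nu$ for all $j$.

Sonnevend, Stoer and Zhao [13] introduced a curvature $\kappa(\nu)$ of this path and the integral $I(\nu_f,\nu_i)=\int_{\nu_f}^{\nu_i}\kappa(\nu)\,d\nu/\nu$ in order to count the iterations of path-following methods (see also [16]). Monteiro and Tsuchiya [8] showed that the integral gives the exact asymptotic iteration count of the Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm [7] as its neighborhood shrinks. They also proved that $I(0,\infty)=O(n^{3.5}\log(\bar\chi_A^*+n))$, where $\bar\chi_A^*$ is a scale-invariant condition number of $A$. This upper bound holds whatever the objective is. We ask for its counterpart: *how much curvature does the feasible region force on the path, whatever the objective is?*

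The lower bounds known to us are of two kinds. Those of the first kind concern specially built instances. They include the $n^{1/3}$ bounds of [13, 14], the redundant Klee–Minty cubes of [5], the linear bound on the integral in [9], and the exponential bound of [1]. They do not show that any other instance is difficult. The second kind is the Riemannian bound of Nesterov and Todd [10]. It applies to every instance, but only to steps of bounded length in the local norm, and so excludes long predictor steps. In the opposite direction, a heuristic argument in [7] suggests that the iteration count typically grows like $n^{1/4}$, and [13] proves upper bounds with this exponent for certain classes of problems.

We show that the answer is governed by the symmetry of the feasible region about its analytic center. Let $k$ be the number of variables that vanish on the optimal face. Our first result concerns centrally symmetric polytopes described by opposite pairs of inequalities. For these, the minimum of $I(0,\infty)$ is exactly $C_*k^{1/4}$, and it is attained by the cube. Thus fourth-root growth is unavoidable on this entire class, which includes $\ell_1$ regression and undirected circulation problems.

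Our second result covers all bounded, strictly feasible regions. It gives the lower bound $\Omega((k/\sigma)^{1/4}\log\sigma)$, where $\sigma\in[2,n]$ measures asymmetry. Both the order and the asymptotic constant are sharp.

Our third result is a bound of the same order for a fixed 2-norm neighborhood and a start near the analytic center. It places no restriction on the search directions or on the step lengths. Hence it also applies to layered least squares and trust-region steps [2, 4, 6, 15] that stay in the neighborhood. To our knowledge, no lower bounds of this type, valid for every objective, were previously available.

Several ingredients have precedents. Counting segments in a neighborhood to bound all algorithms at once is the approach of [1, 2]. The orthogonality relation between two central points is used in [15], and chords between central points are analyzed in [2]. The arcsine substitution in Sect. 5 is the classical one for the Fisher metric, and the function $F$ used there is a Schwarz–Christoffel map. A different, information-geometric interpretation of the integral is given in [11].

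Section 2 states the results and gives examples. Section 3 develops a differential inequality and a discrete analogue of the integral. Section 4 contains the potential function argument behind the general bound. Section 5 proves the main results, and Sect. 6 discusses their limitations.

We write $e$ for the vector of ones and $t_+=\max\{t,0\}$. Products, quotients and scalar functions of vectors are taken componentwise. The 2-norm is $\|\cdot\|$, and the 4-norm and $\infty$-norm are $\|\cdot\|_4$ and $\|\cdot\|_\infty$. Logarithms are natural, and a dot denotes differentiation with respect to $\nu$.

## 2 Relation between the curvature integral and the symmetry of the feasible region

### 2.1 Lower bounds on the curvature integral

Let $P:=\{x: Ax=b,\ x\ge0\}$. The following assumptions are in force throughout.

**A.1** $P$ is bounded and contains a positive vector.

**A.2** $A$ has full row rank.

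**A.3** The objective is not constant on $P$; equivalently, $c\notin\mathrm{Im}(A^T)$.

We recall some standard facts. The central path exists and is smooth. As $\nu\to0$, $x(\nu)$ tends to a point $x^*$ in the relative interior of the optimal face. We let $k\ge1$ be the number of zero components of $x^*$. If the optimal solution is unique, then $k\ge n-m=\dim P$.

As $\nu\to\infty$, $x(\nu)$ tends to the analytic center $x^c$ of $P$, which satisfies $(x^c)^{-1}\in\mathrm{Im}(A^T)$. Hence $e^T(x/x^c)=n$ for all $x\in P$. Setting $u(\nu):=x(\nu)/x^c$ and $u(\infty):=e$, we have

$$e^Tu(\nu)=n\qquad\text{for all }\nu\in(0,\infty].\tag{2}$$

The curvature and its integral are

$$\kappa(\nu):=\|\nu\dot x(\nu)\dot s(\nu)\|^{1/2},\qquad I(\nu_f,\nu_i):=\int_{\nu_f}^{\nu_i}\frac{\kappa(\nu)}{\nu}\,d\nu .$$

Both are unchanged by a positive scaling of the variables.

We call the LP *symmetric* if $n=2\ell$ and, after scaling and reordering the variables,

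$$\{x:Ax=b\}=\{(e-z,\,e+z):\ z\in V\}$$

for some subspace $V\subseteq\mathbb R^\ell$. This is the slack form of a polytope $\{y:|a_i^Ty|\le1,\ i=1,\dots,\ell\}$. Every centrally symmetric polytope has such a description, and redundant pairs of inequalities are allowed. In this case $x^c=e$. We write $x(\nu)=(e-z(\nu),e+z(\nu))$ and $z^*:=\lim_{\nu\to0}z(\nu)$.

**Theorem 2.1** *If the LP is symmetric, then*

$$I(0,\infty)\ \ge\ C_*\,k^{1/4},\qquad C_*:=2^{1/4}\int_0^{\pi/2}\frac{d\varphi}{\sqrt{\sin\varphi}}=\frac{\Gamma(1/4)^2}{2^{5/4}\sqrt\pi}.$$

*Equality holds if and only if $z^*\in\{-1,0,1\}^\ell$ and $z(\nu)$ is a multiple of $z^*$ for every $\nu>0$.*

Equality holds for the cube $V=\mathbb R^\ell$ with objective $e^Tz$. Hence, among all symmetric LPs of a given dimension with a unique optimal solution, this one has the least total curvature.

For a general LP, define the *asymmetry*

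$$\sigma:=\max\{\|x/x^c\|_\infty:\ x\in P\}.$$

The number $1/(\sigma-1)$ is the largest $\lambda$ such that $x^c-\lambda(P-x^c)\subseteq P$. In other words, it is Minkowski's symmetry coefficient of $P$ about $x^c$ (see [3]). We have $2\le\sigma\le n$, and $\sigma=2$ exactly when $P$ is symmetric about $x^c$. Put

$$h(k,\sigma):=(k/\sigma)^{1/4}\log\sigma .$$

**Theorem 2.2** *Under A.1–A.3, the following statements hold:*

i) $I(0,\infty)\ge h(k,\sigma)/29$;

ii) *if $\sigma\ge16$, then*
$$I(0,\infty)\ \ge\ \frac{(1-\sigma^{-1/4})^{1/4}}{1+9\sigma^{-1/16}\log\sigma}\;h(k,\sigma).$$

The factor in ii) depends on $\sigma$ alone and tends to 1 as $\sigma\to\infty$. Proposition 2.4 below shows that this limit, and the order in i), cannot be improved.

### 2.2 Consequences for path-following algorithms

For a strictly feasible point $w=(x,y,s)$, let $\mu(w):=x^Ts/n$. Let $\mathcal N(\beta)$ be the set of such points with $\|xs/\mu(w)-e\|\le\beta$. A *$\beta$-step from $\nu$ to $\nu'<\nu$* is a line segment contained in $\mathcal N(\beta)$ whose endpoints have $\mu=\nu$ and $\mu=\nu'$. Consecutive steps need not share an endpoint, so recentering is free. Each predictor step of the MTY P-C algorithm with outer opening $\beta$ is a $\beta$-step.

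**Theorem 2.3** *Let $\beta\in(0,1/2]$ and $0<\nu_f<\nu_i<\infty$. Let $k_f$ be the number of components of $u(\nu_f)$ that are at most $1/4$. If $K$ successive $\beta$-steps reduce $\mu$ from $\nu_i$ to $\nu_f$, then*

$$K\ \ge\ \frac{1}{\sqrt{52\beta}}\left(\frac{h(k_f,\sigma)}{34}-\|u(\nu_i)-e\|^{1/2}\right).$$

*In particular, if the first step starts at a point with $x=x^c$, then $K\ge h(k_f,\sigma)/(500\sqrt\beta)$.*

Note that $k_f\ge k$ once $\nu_f$ is small enough. The bound therefore also covers methods that end with an exact optimal solution, since their last step can be truncated.

### 2.3 Illustrative examples

We begin with a family that shows the sharpness of the bounds.

**Proposition 2.4** *Let $d\ge1$ and $N\ge2$ be integers. Take $d$ blocks of $N$ nonnegative variables, and require each block to sum to $N$. Give cost 0 to one variable in each block and cost 1 to the others. Then $\sigma=N$, $k=d(N-1)$, and*

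$$I(0,\infty)=(k/\sigma)^{1/4}J(\sigma),\qquad J(\sigma):=\int_0^{\pi/2}\frac{2\,d\varphi}{\sqrt{1-(1-1/\sigma)\sin^2\varphi}}=\log\sigma+O(1).$$

*Proof* By symmetry $x^c=e$, and the values of $\sigma$ and $k$ follow. For $v\in(1,N)$, define in each block

$$x=\Big(v,\frac{N-v}{N-1},\dots,\frac{N-v}{N-1}\Big),\qquad s=(t,t+1,\dots,t+1),\qquad t=\frac{N-v}{N(v-1)}.$$

These points are strictly feasible, and all products $x_js_j$ equal $\nu=vt$. As $v$ increases, $\nu$ decreases from $\infty$ to 0, so this is the central path.

Using a prime for differentiation in $v$, we have $\|x'\|^2=dN/(N-1)$, and every component of $s'$ equals $-(N-1)/(N(v-1)^2)$. Hence

$$I(0,\infty)=\int_1^N\left(\frac{\|x's'\|}{\nu}\right)^{1/2}dv=\big(dN(N-1)\big)^{1/4}\int_1^N\frac{dv}{\sqrt{v(v-1)(N-v)}}.$$

The substitution $v=N-(N-1)\sin^2\varphi$ gives the formula. The estimate of $J$ is the standard one for the complete elliptic integral of the first kind. ∎

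By [8, Theorem 2.7], the number of MTY P-C iterations from $w(\nu_i)$ to $\mu\le\nu_f$, multiplied by $\sqrt\beta$, tends to $I(\nu_f,\nu_i)$ as $\beta\to0$. On the family above this limit is $O(h(k,\sigma))$. The order $h(k,\sigma)/\sqrt\beta$ in Theorem 2.3 is therefore optimal as well.

We next apply the bounds to three familiar problems.

*$\ell_1$ regression.* Let $H\in\mathbb R^{\ell\times d}$ with $\ell>d$. The problem $\min_\xi\|H\xi-f\|_1$ is commonly solved [12] through its dual

$$\max\{f^Tz:\ H^Tz=0,\ \|z\|_\infty\le1\},$$

which is symmetric. A nonzero residual of an optimal fit forces $|z_i^*|=1$. If no $d+1$ observations can be fitted exactly, then $k\ge\ell-d$. Every such data set therefore has $I(0,\infty)\ge C_*(\ell-d)^{1/4}$. Solving it from the analytic center takes $\Omega((\ell-d)^{1/4}/\sqrt\beta)$ $\beta$-steps.

*Undirected circulations.* Consider a minimum cost circulation on a connected graph with $N$ nodes and $\ell\ge N$ edges, where each edge has a positive capacity bounding the absolute value of its flow. This LP is symmetric. Whenever its optimum is unique, $I(0,\infty)\ge C_*(\ell-N+1)^{1/4}$.

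*Assignment.* Normalize the $N\times N$ assignment problem so that all row and column sums are $N$. Then $x^c=e$ and $\sigma=N$. If the optimum is unique, then $N$ components of $u(\nu)$ tend to $N$, and inequality (5) below gives $I(0,\infty)\ge N^{1/4}\log N$. For costs 0 on the diagonal and 1 elsewhere, the path in Proposition 2.4 with $d=N$ also satisfies the column constraints, so it is the central path. The least total curvature over all costs with a unique optimum is therefore $N^{1/4}(\log N+O(1))$.

## 3 Basic tools

### 3.1 A differential inequality

Define $p:=\nu\dot x/x$ and $q:=\nu\dot s/s$. Differentiating $xs=\nu e$ and the linear constraints gives

$$p+q=e,\qquad e^T(pq)=0,\qquad \kappa^2=\|pq\|.\tag{3}$$

The first lemma bounds the curvature from below in terms of the primal path alone.

**Lemma 3.1** *For every $\nu\in(0,\infty)$, we have $u(\nu)\ne e$, $\dot u(\nu)\ne0$, and*

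$$\nu^2\sum_{j=1}^n\frac{\dot u_j^2}{u_j}=(e-u)^T(pq)\le\kappa^2\,\|u-e\|.$$

*Proof* If $u(\nu)=e$, then $s(\nu)=\nu(x^c)^{-1}\in\mathrm{Im}(A^T)$. If $\dot u(\nu)=0$, then $q=e$, so $s(\nu)=\nu\dot s(\nu)\in\mathrm{Im}(A^T)$. Both cases contradict A.3.

Differentiating (2) gives $u^Tp=0$. By (3),

$$(e-u)^T(pq)=-u^T(p-p^2)=\sum_ju_jp_j^2=\nu^2\sum_j\dot u_j^2/u_j .$$

The inequality follows from the Cauchy–Schwarz inequality and (3). ∎

### 3.2 Chords of the central path

For $0<\nu'<\nu\le\infty$, let $\theta:=\nu'/\nu\in[0,1)$ and $r:=u(\nu')/u(\nu)$. Define

$$\delta:=(e-r)(e-\theta r^{-1}),\qquad \Delta(\nu',\nu):=\|\delta\|^{1/2}.$$

For $\nu=\infty$ we have $\delta=e-u(\nu')$. For finite $\nu$,

$$\nu\delta=\big(x(\nu)-x(\nu')\big)\big(s(\nu)-s(\nu')\big).\tag{4}$$

Sums of the quantities $\Delta$ will let us treat the integral and the number of steps together.

**Lemma 3.2** *The following statements hold:*

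i) $e^T\delta=0$;

ii) $\|(\log r)_+\|_4\le\Delta(\nu',\nu)$;

iii) *for subdivisions $\nu_i=\nu_0>\dots>\nu_K=\nu_f$ of a compact interval in $(0,\infty)$, the sum $\sum_{l=1}^K\Delta(\nu_l,\nu_{l-1})$ tends to $I(\nu_f,\nu_i)$ as the mesh tends to 0;*

iv) *if $\beta\le1/2$ and there is a $\beta$-step from $\nu$ to $\nu'$, then $\Delta(\nu',\nu)\le\sqrt{52\beta}$.*

*Proof* For $\nu=\infty$, statement i) is (2). For finite $\nu$, it follows from (4) and the orthogonality of $\mathrm{Ker}(A)$ and $\mathrm{Im}(A^T)$.

If $r_j>1$, then $|\delta_j|\ge(r_j-1)^2/r_j\ge\log^2r_j$, which gives ii).

By (4), $\Delta(\nu',\nu)=(\nu-\nu')(\kappa(\nu)/\nu+o(1))$ as $\nu-\nu'\to0$, uniformly on compact intervals. This gives iii).

To prove iv), we use a standard proximity estimate [8, Lemma 4.5]. If $w\in\mathcal N(\beta)$ with $\beta<1$ and $\mu=\mu(w)$, then

$$\max\{\|x(\mu)/x-e\|,\ \|s(\mu)/s-e\|\}\le\frac{\beta}{1-\beta}.$$

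For $\beta\le1/2$ the right side is at most $2\beta$.

Let $w^0,w^1$ be the endpoints of the step and $\bar w$ its midpoint. By orthogonality, $\mu(\bar w)=\bar\nu:=(\nu+\nu')/2$. Let $\hat w$ be the midpoint of $w(\nu)$ and $w(\nu')$, and put

$$\xi:=\hat x/\bar x,\qquad \eta:=\hat s/\bar s,\qquad \omega:=\bar x\bar s/\bar\nu .$$

Each $\xi_j$ is a convex combination of $x_j(\nu)/x^0_j$ and $x_j(\nu')/x_j^1$. Hence $\|\xi-e\|\le2\sqrt2\beta\le3\beta$ and $\|\xi\|_\infty\le2$. The same bounds hold for $\eta$, and $\|\omega-e\|\le\beta$. Therefore

$$\|\hat x\hat s/\bar\nu-e\|=\|\xi\eta(\omega-e)+\xi(\eta-e)+(\xi-e)\|\le13\beta .$$

On the other hand, (4) gives $\hat x\hat s=\bar\nu e-\nu\delta/4$. Since $\bar\nu\le\nu$, we conclude that $\|\delta\|\le52\beta$. ∎

The function $t\mapsto t_+$ is subadditive. Statements ii) and iii) and the triangle inequality thus give, for all $0<\nu_f<\nu_i<\infty$,

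$$I(\nu_f,\nu_i)\ \ge\ \big\|\big(\log(u(\nu_f)/u(\nu_i))\big)_+\big\|_4 .\tag{5}$$

## 4 Technical results

Inequality (5) says that variables cannot grow without curvature. It does not suffice for Theorem 2.2. When $k$ components of $u$ vanish, (2) forces the others to grow by $k$ in total, but this growth may be spread so thinly that the right side of (5) is negligible. We now construct a potential function that handles this case too. The main result of the section is Lemma 4.3.

Fix $\epsilon\in(0,1/2]$. For $t>0$, define

$$\alpha(t):=\max\Big\{-1,\ \min\Big\{1,\frac{1-t}{\epsilon}\Big\}\Big\},\qquad g(t):=\int_1^t\frac{1-\alpha(v)}{v}\,dv,$$

$$\psi(t):=g(t)-(t-1)+(t-2)_+ .$$

The function $\alpha$ is nonincreasing and $g$ is nondecreasing.

**Lemma 4.1** *For all $t>0$, we have $\psi(t)\ge\epsilon\,\alpha(t)^2/6$ and $\psi(t)\ge(1-\epsilon-t)_+$.*

*Proof* We have $\psi(1)=0$. The derivative $\psi'$ equals $-1$ on $(0,1-\epsilon)$ and $(1/\epsilon-1)(t-1)/t$ on $(1-\epsilon,1+\epsilon)$. It is positive on $(1+\epsilon,2)$ and on $(2,\infty)$. Thus $\psi$ decreases on $(0,1]$ and increases on $[1,\infty)$, and the second inequality follows.

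For $|t-1|\le\epsilon$, we have $(1/\epsilon-1)/t\ge1/(3\epsilon)$. Hence $\psi(t)\ge(t-1)^2/(6\epsilon)=\epsilon\,\alpha(t)^2/6$. Outside this interval $\alpha^2=1$, and monotonicity of $\psi$ completes the proof. ∎

The next lemma controls the change of $g$ in one coordinate along a chord.

**Lemma 4.2** *Let $t,r>0$ and $\theta\in[0,1)$ be scalars. Put $\delta:=(1-r)(1-\theta/r)$ and $a:=\max\{|\alpha(t)|,|\alpha(rt)|\}$. Then*

$$T:=g(rt)-g(t)+\frac{\delta}{1-\theta}\ \le\ \sqrt{9/8}\;a^{3/2}|\delta|^{1/2}.$$

*Proof* It suffices to prove the two bounds

$$T\le\frac{a|\delta|}{1-\theta},\qquad T\le\frac98\,a^2(1-\theta),\tag{6}$$

and take their geometric mean. We use that $|\alpha|\le a\le1$ between $t$ and $rt$, together with

$$\frac{\delta}{1-\theta}=(1-r)-\frac{\theta(1-r)^2}{r(1-\theta)},\qquad \frac12+\frac{\theta}{1-\theta}\ge\frac1{2(1-\theta)}.\tag{7}$$

If $r<\theta$, then $\delta<0$ and $g(rt)\le g(t)$. Hence $T\le0$.

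Suppose next that $\theta\le r\le1$. Then $0\le\delta/(1-\theta)\le1-r$, and

$$g(t)-g(rt)\ge(1-a)\log(1/r)\ge(1-a)\big[(1-r)+(1-r)^2/2\big].$$

The right side is at least $(1-a)\delta/(1-\theta)$, which gives the first bound in (6). Using (7) and $a(1-r)^2\le a(1-r)$, we also obtain

$$T\le\frac32a(1-r)-(1-r)^2\Big(\frac12+\frac{\theta}{1-\theta}\Big)\le\frac32a(1-r)-\frac{(1-r)^2}{2(1-\theta)}\le\frac98a^2(1-\theta).$$

Finally, suppose that $r>1$. Then $\delta<0$ and $g(rt)-g(t)\le(1+a)\log r$. By (7), $|\delta|/(1-\theta)\ge r-1\ge\log r$, which gives the first bound in (6). For the second, we use

$$\log r\le(r-1)-\frac{(r-1)^2}{2r},\qquad \log^2r\le\frac{(r-1)^2}{r}.$$

Together with (7), these give

$$T\le a\log r-\frac{(r-1)^2}{r}\Big(\frac12+\frac{\theta}{1-\theta}\Big)\le a\log r-\frac{\log^2r}{2(1-\theta)}\le\frac12a^2(1-\theta).\qquad∎$$

**Lemma 4.3** *Let $\infty=\nu_0>\nu_1>\dots>\nu_L>0$ and $\Lambda:=\sum_{l=1}^L\Delta(\nu_l,\nu_{l-1})$. Then, for every $\epsilon\in(0,1/2]$,*

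$$\Big(\sum_{j=1}^n\big(1-\epsilon-u_j(\nu_L)\big)_+\Big)^{1/4}\ \le\ \Big(\frac{\sigma^{1/4}}{\log\sigma}+9\epsilon^{-3/4}\Big)\Lambda .$$

*Proof* Write $u^l:=u(\nu_l)$ and $\Phi:=\max_{0\le l\le L}\sum_j\psi(u_j^l)$. By (2),

$$\sum_j\psi(u_j^l)=\sum_jg(u_j^l)+\sum_j(u_j^l-2)_+ .\tag{8}$$

We bound the two sums on the right separately.

For the first sum, apply Lemma 4.2 to each coordinate of the chord from $\nu_{l-1}$ to $\nu_l$, and add the results. The terms $\delta_j/(1-\theta)$ sum to zero by Lemma 3.2 i). By Lemma 4.1, the corresponding numbers $a_j$ satisfy

$$\sum_ja_j^2\le\sum_j\alpha(u_j^{l-1})^2+\sum_j\alpha(u_j^l)^2\le12\Phi/\epsilon .$$

Hölder's inequality with exponents $4/3$ and $4$ then yields

$$\sum_j\big[g(u_j^l)-g(u_j^{l-1})\big]\le\sqrt{9/8}\,(12\Phi/\epsilon)^{3/4}\,\Delta(\nu_l,\nu_{l-1}).$$

Put $C:=7\epsilon^{-3/4}$. Since $u^0=e$ and $g(1)=0$, it follows that $\sum_jg(u_j^l)\le C\Phi^{3/4}\Lambda$ for every $l$.

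For the second sum, Lemma 3.2 ii) and the triangle inequality give $\|(\log u^l)_+\|_4\le\Lambda$. On $(1,\infty)$, the function $t/\log^4t$ first decreases and then increases. Its maximum $M$ on $[2,\sigma]$ is therefore attained at an endpoint, and

$$M^{1/4}\le2+\sigma^{1/4}/\log\sigma .$$

Since $u^l\le\sigma e$, we get $\sum_j(u_j^l-2)_+\le M\Lambda^4$.

Substituting both bounds in (8), we obtain $\Phi\le C\Phi^{3/4}\Lambda+M\Lambda^4$. This implies

$$\Phi^{1/4}\le(M^{1/4}+C)\Lambda,$$

because otherwise $\Phi^{3/4}(\Phi^{1/4}-C\Lambda)>M\Lambda^4$. The result now follows from $2+C\le9\epsilon^{-3/4}$ and the second inequality of Lemma 4.1. ∎

## 5 Proof of the main results

We first treat the symmetric case. Lemma 3.1 bounds the integral from below by a length in a metric that does not depend on the LP. We compare that metric with a flat one in the complex plane.

*Proof of Theorem 2.1* Write $z(\nu)=\sin\varphi(\nu)$ with $\varphi(\nu)\in(-\pi/2,\pi/2)^\ell$. Since $u=(e-z,e+z)$,

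$$\sum_{j=1}^n\frac{\dot u_j^2}{u_j}=\sum_{i=1}^\ell\frac{2\dot z_i^2}{1-z_i^2}=2\|\dot\varphi\|^2,\qquad \|u-e\|=\sqrt2\,\|\sin\varphi\| .$$

By Lemma 3.1, neither $\varphi$ nor $\dot\varphi$ vanishes, and

$$\frac{\kappa(\nu)}{\nu}\ \ge\ 2^{1/4}\,\frac{\|\dot\varphi\|}{\|\sin\varphi\|^{1/2}} .\tag{9}$$

Let $R:=\{i:|z_i^*|=1\}$, so that $|R|=k$, and let $R'$ be its complement in $\{1,\dots,\ell\}$. Define

$$\rho:=\|\varphi_R\|/\sqrt k,\qquad \tau:=\|\varphi_{R'}\|/\sqrt k,\qquad \zeta:=\rho+\mathrm i\tau .$$

The curve $\zeta$ is locally Lipschitz and lies in $\Sigma\setminus\{0\}$, where

$$\Sigma:=\{\zeta\in\mathbb C:\ 0\le\mathrm{Re}\,\zeta\le\pi/2,\ \mathrm{Im}\,\zeta\ge0\}.$$

It satisfies $\sqrt k\,|\dot\zeta|\le\|\dot\varphi\|$ almost everywhere. It tends to 0 as $\nu\to\infty$, and to $\pi/2+\mathrm i\tau^*$ for some $\tau^*\ge0$ as $\nu\to0$.

The function $t\mapsto\sin^2\sqrt t$ is strictly concave on $[0,\pi^2/4]$, since its derivative $\sin(2\sqrt t)/(2\sqrt t)$ is strictly decreasing there. We apply Jensen's inequality on $R$ and the bound $|\sin\varphi_i|\le|\varphi_i|$ on $R'$. This gives

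$$\|\sin\varphi\|^2\le k(\sin^2\rho+\tau^2)\le k(\sin^2\rho+\sinh^2\tau)=k\,|\sin\zeta|^2 .\tag{10}$$

Combining (9) and (10), we obtain, almost everywhere,

$$\frac{\kappa(\nu)}{\nu}\ \ge\ (2k)^{1/4}\,\frac{|\dot\zeta|}{|\sin\zeta|^{1/2}} .\tag{11}$$

On $\Sigma\setminus\{0\}$, the value $\sin\zeta=\sin\rho\cosh\tau+\mathrm i\cos\rho\sinh\tau$ is nonzero and lies in the closed first quadrant. With the principal square root, the function

$$F(\zeta):=\int_0^\zeta\frac{d\omega}{\sqrt{\sin\omega}}$$

is therefore well defined and continuous on $\Sigma$. It is holomorphic near each point of $\Sigma\setminus\{0\}$. The right side of (11) is $(2k)^{1/4}$ times the speed of the curve $F(\zeta(\nu))$. Hence

$$I(0,\infty)\ \ge\ (2k)^{1/4}\,\big|F(\pi/2+\mathrm i\tau^*)-F(0)\big| .$$

On the line $\mathrm{Re}\,\zeta=\pi/2$, $\sin\zeta$ is real and positive. It follows that $F(\pi/2+\mathrm i\tau^*)-F(\pi/2)$ is purely imaginary. Since $F(0)=0$ and $F(\pi/2)$ is real and positive,

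$$I(0,\infty)\ge(2k)^{1/4}F(\pi/2)=C_*k^{1/4}.$$

The closed form of $C_*$ comes from the beta integral $F(\pi/2)=B(1/4,1/2)/2$.

Suppose now that equality holds. Then (11) is an equality almost everywhere. As $\dot\varphi\ne0$, both inequalities in (10) are equalities almost everywhere, and hence everywhere by continuity. The second gives $\tau\equiv0$. By strict concavity, the first gives $|\varphi_i|=\rho$ for all $i\in R$. Since $\rho>0$, the signs of these components never change. Thus $z(\nu)=(\sin\rho(\nu))\,z^*$, with $z^*\in\{-1,0,1\}^\ell$.

Conversely, suppose that $z(\nu)=t(\nu)z^*$ with $z^*\in\{-1,0,1\}^\ell$. By Lemma 3.1, $\dot t$ never vanishes, so $t$ decreases from 1 to 0. The vector $u$ has $k$ components equal to $1-t$, another $k$ equal to $1+t$, and the rest equal to 1.

The vector $pq$ is constant on each of the first two groups and vanishes on the third. By (3), its values on the first two groups are opposite. Hence $pq$ is parallel to $e-u$, and their inner product is positive by Lemma 3.1. Therefore (9) is an equality. Integrating it gives

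$$I(0,\infty)=(2k)^{1/4}\int_0^{\pi/2}(\sin\rho)^{-1/2}\,d\rho=C_*k^{1/4}.\qquad∎$$

The remaining two theorems follow from Lemma 4.3. Since $\sigma^{1/4}/\log\sigma\ge\exp(1)/4$ for all $\sigma>1$, the factor in that lemma for $\epsilon=1/2$ satisfies

$$\frac{\sigma^{1/4}}{\log\sigma}+9\cdot2^{3/4}\ \le\ 24\,\frac{\sigma^{1/4}}{\log\sigma}.\tag{12}$$

*Proof of Theorem 2.2* Fix $0<\nu_f<\nu_i<\infty$. Apply Lemma 4.3 to the sequence consisting of $\infty$ followed by a subdivision of $[\nu_f,\nu_i]$. By Lemma 3.2 iii), as the mesh tends to 0,

$$\Lambda\to\|u(\nu_i)-e\|^{1/2}+I(\nu_f,\nu_i).$$

Now let $\nu_i\to\infty$ and $\nu_f\to0$. Then $u(\nu_i)\to e$, and $k$ components of $u(\nu_f)$ tend to 0. We obtain

$$\big((1-\epsilon)k\big)^{1/4}\le\Big(\frac{\sigma^{1/4}}{\log\sigma}+9\epsilon^{-3/4}\Big)I(0,\infty).$$

Taking $\epsilon=1/2$ and using (12) gives i), since $24\cdot2^{1/4}<29$. Taking $\epsilon=\sigma^{-1/4}$ gives ii). ∎

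*Proof of Theorem 2.3* Apply Lemma 4.3, with $\epsilon=1/2$, to the sequence consisting of $\infty$ followed by the $K+1$ values of $\mu$ at the ends of the steps. By Lemma 3.2 iv),

$$\Lambda\le\|u(\nu_i)-e\|^{1/2}+K\sqrt{52\beta}.$$

The left side in Lemma 4.3 is at least $(k_f/4)^{1/4}$. By (12) and $24\sqrt2<34$, we get $\Lambda\ge h(k_f,\sigma)/34$. This proves the first claim.

If the first step starts at $x=x^c$, the proximity estimate in the proof of Lemma 3.2 gives $\|u(\nu_i)-e\|\le2\beta$. Since $K\ge1$, it follows that $\Lambda\le2K\sqrt{52\beta}$. The second claim follows because $68\sqrt{52}<500$. ∎

## 6 Concluding remarks

We have found the least total curvature of the central path exactly for symmetric LPs. For polytopes of given asymmetry $\sigma$, we have found its order of magnitude and its leading constant as $\sigma\to\infty$. Since $\sigma$ depends on the constraints alone, the bounds hold for all objectives, and the objective enters only through $k$.

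Two restrictions in Theorem 2.3 should be noted. First, the result is specific to 2-norm neighborhoods. On the cube with objective $e^Tz$, the number of segments needed in an $\infty$-norm neighborhood is bounded independently of the dimension, for fixed $\nu_i$ and $\nu_f$. Second, the theorem is informative only for starts near the analytic center. For other starts, Lemma 3.2 ii) and iv) still give

$$K\sqrt{52\beta}\ \ge\ \big\|\big(\log(u(\nu_f)/u(\nu_i))\big)_+\big\|_4 .$$

Two questions remain open. One is the exact minimum of $I(0,\infty)$ for given $k$ and $\sigma$ when the inequalities are not assumed to come in pairs. We do not know whether the products of simplices in Proposition 2.4 are exact minimizers. The other is whether Theorem 2.2 has an analogue for semidefinite programs, with $k$ replaced by the corank of the optimal solution.
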